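\documentclass[onecolumn]{autart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\E}{{\mathbb E}\,}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Bc}{\mathcal B}
\newcommand{\tp}{^{\top}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{prf}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{Consistency of the $f$-truncated $\text{M}^2$-periodogram without BIBO stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Consistency, Long memory, Periodogram, Random fields, Spectral estimation
\end{keyword}

\begin{abstract}
Falconi, Ferrante and Zorzi proved that the $f$-truncated periodogram of a multivariate Gaussian field on $\Zbb^d$ is mean-square consistent if the generating filter is BIBO stable, $f(N)\to\infty$ and $f(N)^2/N\to0$. We remove the stability assumption. Let the noise be i.i.d.\ with four moments and let the spectral density belong to $L_r$ for some $r>1$. At almost every frequency where the density is nonzero, mean-square consistency holds exactly when $f(N)/N\to0$, and it survives a data-driven choice of the truncation point. For nondecreasing $f$ we also find the exact condition for almost sure consistency. The variance alone vanishes almost everywhere as soon as the density is in $L\log^{d-1}L$, and this class is optimal. For $d=1$ this characterizes consistency, outside a null set of frequencies, for every filter of finite energy.
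\end{abstract}

\end{frontmatter}

\section{Introduction}

Many procedures in identification and signal processing start from an estimated spectral density. Examples are transfer function estimation, the recovery of graphical models and radar detection. The raw periodogram does not converge as the sample grows, and the simplest remedy is to discard the sample covariances at large lags.

Falconi, Ferrante and Zorzi \cite{FFZ} call the resulting estimator the $f$-truncated periodogram when the largest lag retained is a function $f(N)$ of the sample size. They consider multivariate and multidimensional (M$^2$) Gaussian fields, and prove mean-square consistency, uniformly in the frequency, when $f(N)\to\infty$ and $f(N)^2/N\to0$. Their only assumption on the generating filter is BIBO stability, that is, absolute summability of the impulse response. This assumption makes the spectrum continuous, so it excludes long memory and unbounded resonances.

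In this paper we ask what happens when the impulse response is only square summable, which is the condition for the field to exist. The noise is i.i.d.\ with a finite fourth moment, the index set is $\Zbb^d$ and the spectral density is denoted by $\Phi$. The following results hold outside a null set of frequencies that depends only on the filter. The necessity statements refer to frequencies where $\Phi\neq0$.
\begin{itemize}
\item If $\Phi\in L_r$ for some $r>1$, the estimator is mean-square consistent if and only if $f(N)/N\to0$. The maximum of the error over a whole range of truncation points may be put inside the expectation. For BIBO stable filters there is no exceptional set and the convergence is uniform, so the theorem of \cite{FFZ} is a special case (Theorem~\ref{th:ms}).
\item Among nondecreasing functions with $f(N)/N\to0$, those that give almost sure consistency are characterized by a series test. The borderline is $N(\log\log N)^{-1/d}$ (Theorem~\ref{th:as}).
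\item The variance tends to zero under the weaker assumption $\Phi\in L\log^{d-1}L$, which for $d=1$ is no assumption at all (Theorem~\ref{th:end}). This class cannot be enlarged, and the first result is false for $r=1$ (Theorem~\ref{th:sharp}).
\end{itemize}

For short memory and a deterministic truncation point, the sufficiency of $f(N)/N\to0$ is classical \cite{Parzen,Anderson}, and we do not claim it. Liu and Wu \cite{LiuWu} proved it for nonlinear processes with summable dependence coefficients; see \cite{WZ} for multivariate processes and \cite{DPW,NgYau} for fields. Lamperski \cite{Lamperski} gives finite-sample bounds for Gaussian and sub-Gaussian data with summable covariances. Several of these papers also control the supremum of the error over the frequency, which we do not consider. All of them concern bounded spectra. Work without summability, such as \cite{RT,MP}, assumes a regular behavior of the spectrum near the frequency of interest. Here $\Phi$ may be unbounded on every open set. Almost sure convergence is studied in \cite{Gaposhkin,VFJ,GeLiu}; we have not found a necessary and sufficient condition for the rectangular window, even for stable filters. The idea of giving up a null set of frequencies in exchange for very weak dependence assumptions is that of \cite{PW,PZ}, where it yields limit laws for the raw periodogram.

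Our proofs rest on a bound for the variance in terms of averages of $\Phi$ over cubes of side about $1/N$. At each dyadic scale we split the spectrum into a part whose averages are bounded and a remainder. The first part satisfies an exponential inequality. The contributions of the remainder are summable over the scales, by the classical argument of the Marcinkiewicz integral \cite[Ch.~I]{Stein70}. Other borrowed devices are credited where they are used.

Section~\ref{sec:1d} states the results for processes and gives an application. Section~\ref{sec:md} treats random fields and contains all the proofs. Section~\ref{sec:conc} draws the conclusions.

\medskip
\noindent{\em Notations:} $\|\cdot\|$ is the Frobenius norm, and $(\cdot)\tp$ and $(\cdot)^*$ are the transpose and the conjugate transpose. The torus $\Tbb^d=(\Rbb/2\pi\Zbb)^d$ carries the normalized Lebesgue measure, and $|A|$ is the measure of $A\subseteq\Tbb^d$. For $x\in\Tbb^d$, $|x|$ is the distance from $0$ in the maximum norm. The Fej\'er kernel is $F_\ell(x)=\ell^{-d}|\sum_{t\in\{1,\dots,\ell\}^d}e^{i\ip tx}|^2$. We write $\psi\in L\log^kL$ if $\int\|\psi\|\log^k(e+\|\psi\|)<\infty$. For a random variable, $\|X\|_{(q)}=(\E\|X\|^q)^{1/q}$. The positive constants $c,C$ change from line to line. They may depend on the model and on a frequency that has been fixed, but not on sample sizes or truncation points.

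\section{Unidimensional case}\label{sec:1d}

Let $e(t)$, $t\in\Zbb$, be i.i.d.\ random vectors in $\Rbb^p$ with
\begin{equation}\label{eq:noise}
\E e(t)=0,\qquad \E e(t)e(t)\tp=I,\qquad \E\|e(t)\|^4<\infty .
\end{equation}
Given matrices $M(\sigma)\in\Rbb^{m\times p}$, consider the process
\begin{equation}\label{eq:model1}
y(t)=\sum_{\sigma\in\Zbb}M(\sigma)e(t-\sigma),\qquad \sum_{\sigma\in\Zbb}\|M(\sigma)\|^2<\infty .
\end{equation}
Every centered stationary Gaussian process with a spectral density has, in law, this form. The spectral density of $y$ is the integrable function $\Phi$ whose Fourier coefficients are $R_k=\E y(t+k)y(t)\tp$. Its partial Fourier sums are $S_n\Phi(\theta)=\sum_{|k|\le n}R_ke^{-ik\theta}$. From $y(1),\dots,y(N)$ we form
\[
\hat\Phi_{N,n}(\theta)=\sum_{|k|\le n}\hat R_ke^{-ik\theta},\qquad
\hat R_k=\frac1{N_k}\sum_{1\le t,\,t+k\le N}y(t+k)y(t)\tp ,
\]
where $N_k=N-|k|$ for the unbiased covariances and $N_k=N$ for the biased ones. A \emph{truncation function} is an integer-valued function with $0\le f(N)<N$ and $f(N)\to\infty$. The $f$-truncated periodogram is $\hat\Phi_{N,f(N)}$, and we set $\Delta_{N,n}=\Phi-\hat\Phi_{N,n}$.

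\begin{theorem}\label{th:1d}
For every process \eqref{eq:model1} there is a set $\Theta\subseteq\Tbb$ of full measure, depending only on $M$, such that the following holds for both covariance estimates, every truncation function $f$ and every $\theta\in\Theta$ with $\Phi(\theta)\ne0$.
\begin{itemize}
\item[(a)] $\E\|\Delta_{N,f(N)}(\theta)\|^2\to0$ if and only if $f(N)/N\to0$ and $S_{f(N)}\Phi(\theta)\to\Phi(\theta)$.
\item[(b)] If $\Phi\in L_r$ for some $r>1$, the second condition in (a) is automatic.
\item[(c)] If $\Phi\in L_r$ for some $r>1$, $f$ is nondecreasing and $f(N)/N\to0$, then $\Delta_{N,f(N)}(\theta)\to0$ almost surely if and only if $\sum_NN^{-1}e^{-\varepsilon N/f(N)}<\infty$ for every $\varepsilon>0$.
\end{itemize}
\end{theorem}

This is the case $d=1$ of Theorems~\ref{th:ms}, \ref{th:as} and \ref{th:end}, which are proved in the next section.

\begin{remark}\label{rem:lq}
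By the Hausdorff--Young inequality, $\Phi\in L_r$ for some $r>1$ whenever $\sum\|M(\sigma)\|^q<\infty$ for some $q<2$; the same is true on $\Zbb^d$. Thus the exponent $q=1$ of BIBO stability can be replaced by any $q<2$. By Theorem~\ref{th:sharp} it cannot be replaced by $q=2$. For an impulse response of order $|\sigma|^{-c}$ on $\Zbb$, the condition $c>1$ becomes $c>1/2$. An exceptional set of frequencies is unavoidable, because the Fourier series of a continuous function may diverge at some points.
\end{remark}

\begin{remark}
Part (a) turns any theorem on almost everywhere convergence of Fourier series into a consistency theorem. This applies to Antonov's class $L\log L\log\log\log L$ \cite{Antonov}, and to the result for $L\log L$ announced in \cite{OpenAI}. Neither is used below.
\end{remark}

\subsection{Transfer function estimation}

Let $u$ and $v$ be independent scalar processes of the form \eqref{eq:model1} with spectra in $L_r$, $r>1$. Let $y=g*u+v$, where $g$ is a summable impulse response with transfer function $G$. The pair $(y,u)$ is again of the form \eqref{eq:model1}, its spectrum is in $L_r$, and $\Phi_{yu}=G\Phi_u$. By Theorem~\ref{th:as}, the ratio $\hat\Phi_{yu}/\hat\Phi_u$ used in \cite{FFZ} converges almost surely to $G(\theta)$ at almost every $\theta$ with $\Phi_u(\theta)>0$. Both the input and the disturbance may have long memory. The truncation point may be selected from the data by any rule that keeps it, for instance, between $\log N$ and $N/\log N$.

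\section{Multidimensional random processes}\label{sec:md}

Let now $e(t)$, $t\in\Zbb^d$, be i.i.d.\ and satisfy \eqref{eq:noise}, and let
\begin{equation}\label{eq:model}
y(t)=\sum_{\sigma\in\Zbb^d}M(\sigma)e(t-\sigma),\qquad \sum_{\sigma\in\Zbb^d}\|M(\sigma)\|^2<\infty .
\end{equation}
The transfer function $H(\theta)=\sum_\sigma M(\sigma)e^{-i\ip\sigma\theta}$ is in $L_2$, and $\Phi=HH^*$. We take continuous versions whenever they exist. The function $\phi=\Tr\Phi$ is even and integrable. The field is observed on $\{1,\dots,N\}^d$, and for $0\le n<N$ the truncated periodogram is
\begin{equation}\label{eq:est}
\hat\Phi_{N,n}(\theta)=\sum_{t,s}a_{N,n}(t,s)\,e^{-i\ip{t-s}\theta}\,y(t)y(s)\tp,\qquad
a_{N,n}(t,s)=\prod_{j=1}^dw(t_j-s_j)\ind_{\{1\le t_j,s_j\le N\}} .
\end{equation}
Here $w(k)=\ind_{\{|k|\le n\}}/(N-|k|)$ for the unbiased covariances and $w(k)=\ind_{\{|k|\le n\}}/N$ for the biased ones. All statements cover both cases unless we say otherwise. We put
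\[
\Delta_{N,n}=\Phi-\hat\Phi_{N,n},\qquad Q_{N,n}=\hat\Phi_{N,n}-\E\hat\Phi_{N,n},
\]
and $S_n\Phi$ is the partial Fourier sum over the cube $\max_j|k_j|\le n$.

\begin{theorem}\label{th:ms}
Let $y$ be a field \eqref{eq:model} with $\Phi\in L_r$ for some $r>1$. There is a set $\Theta\subseteq\Tbb^d$ of full measure, depending only on $M$, with the following properties.
\begin{itemize}
\item[(a)] If $f_0\le f$ are truncation functions and $f(N)/N\to0$, then for every $\theta\in\Theta$
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\ \E\max_{f_0(N)\le n\le f(N)}\|\Delta_{N,n}(\theta)\|^2=0 .
\end{equation}
\item[(b)] If $\E\|\Delta_{N,f(N)}(\theta)\|^2\to0$ for one $\theta\in\Theta$ with $\Phi(\theta)\neq0$, then $f(N)/N\to0$.
\item[(c)] If $S_n\Phi\to\Phi$ uniformly, the limit \eqref{eq:main} is uniform over $\Tbb^d$. This is the case for a BIBO stable filter, and for such a filter $\Theta=\Tbb^d$.
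\end{itemize}
\end{theorem}

The proof occupies the next two subsections.

\subsection{Bounds on the stochastic error}

From now on $K$ ranges over $4,8,16,\dots$. For $1\le\nu\le K/4$ let
\[
I(K,\nu)=\{\tau=(N,n)\in\Zbb^2:\ K/2<N\le K,\ 0\le n\le\nu\},
\]
and write $|\tau-\tau'|=|N-N'|+|n-n'|$. For $1<\beta\le2$ define
\[
P_\nu^\beta(x)=\prod_{j=1}^d\frac{\nu}{(1+\nu|x_j|)^\beta},\qquad P_\nu=P_\nu^2,
\]
where $\beta$ is a superscript and not a power. Let $U_K$ be the uniform probability density on $\{|x|\le1/K\}$. The integrals of the kernels $P_\nu^\beta$ are bounded in $\nu$, and $P^\beta_\nu$ changes by at most a constant factor under a shift of size $2\pi/\nu$. For $1\le\nu\le K$ and $1<\gamma\le\beta$,
\begin{equation}\label{eq:ker}
P_K^\beta\le C\,P_K^\beta*U_K,\qquad (\nu/K)^dP_\nu\le P_K\le P_K^\beta,\qquad P_K^\gamma*P_K^\beta\le C\,P_K^\gamma .
\end{equation}
For the last inequality, work in one coordinate and note that one of $|z|$ and $|x-z|$ is at least $|x|/2$.

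Fix $\theta$. For a finitely supported real array $a$, set
\begin{gather*}
\Bc_a(u,v)=\sum_{t,s}a(t,s)e^{-i\ip{t-s}\theta}u(t)v(s)\tp,\qquad
\hat a(x,x')=\sum_{t,s}a(t,s)e^{i\ip tx-i\ip s{x'}},\\
V_a(\psi,\psi')=\iint|\hat a(x-\theta,x'-\theta)|^2\psi(x)\psi'(x')\,dx\,dx' .
\end{gather*}
Suppose that $u$ and $v$ are independent centered stationary fields whose spectral densities have traces $\psi$ and $\psi'$. Writing their covariances as Fourier coefficients gives the first of the relations
\begin{equation}\label{eq:var}
\E\|\Bc_a(u,v)\|^2=V_a(\psi,\psi'),\qquad \E\|\Bc_a(y,y)-\E\Bc_a(y,y)\|^2\le C\,V_a(\phi,\phi).
\end{equation}
For the second, the series \eqref{eq:model} converges in fourth mean, so each entry of $\Bc_a(y,y)$ is a quadratic form $\sum_{s,s'}e(s)\tp A_{ss'}e(s')$. By \eqref{eq:noise} its variance is at most $C\sum\|A_{ss'}\|^2$. The last sum is the second moment of the same entry of $\Bc_a(y,y')$, where $y'$ is an independent copy of $y$.

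The first lemma uses the functions $L_\nu(x)=\nu/(1+\nu|x|)$, $x\in\Tbb$, in the manner of Dahlhaus \cite{Dahlhaus}.

\begin{lemma}\label{lem:ker}
Let $\tau,\tau'\in I(K,\nu)$, $1<\beta<2$ and $\psi,\psi'\ge0$. With constants depending only on $d$ and $\beta$,
\begin{align}
|\hat a_\tau(x,x')|&\le C\prod_{j=1}^dK^{-1}L_K(x_j-x_j')\big(L_\nu(x_j)+L_\nu(x_j')\big),\label{eq:env}\\
V_{a_\tau}(\psi,\psi')&\le C(\nu/K)^d\,P_\nu*\big[(P_K*\psi)(P_K*\psi')\big](\theta),\label{eq:V}\\
V_{a_\tau-a_{\tau'}}(\psi,\psi')&\le C\big(|\tau-\tau'|/K\big)^{2-\beta}\,P_K^\beta*\big[(P^\beta_K*\psi)(P^\beta_K*\psi')\big](\theta).\label{eq:inc}
\end{align}
Moreover, for all $0\le n<N$ the matrix $a_{N,n}$ has operator norm at most $C((n+1)/N)^d$.
\end{lemma}

\begin{prf}
The array $a_\tau$ is a tensor product, so it suffices to prove \eqref{eq:env} for $d=1$. The sequence $w$ has at most $2\nu+1$ nonzero terms, and its maximum and total variation are at most $C/K$. By summation by parts, the sum of $w(k)e^{ikx}$ over any interval of integers has modulus at most $CL_\nu(x)/K$. Summing first over $t$ gives $|\hat a_\tau(x,x')|\le CL_\nu(x)$, which is \eqref{eq:env} when $|x-x'|\le1/K$. Otherwise put $u=x-x'$. For $k\ge0$,
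\[
\sum_{s=1}^{N-k}e^{i(s+k)x-isx'}=\frac{e^{i(N+1)u}e^{ikx'}-e^{iu}e^{ikx}}{e^{iu}-1}.
\]
Multiplying by $w(k)$ and summing shows that the terms with $t\ge s$ contribute at most $C(L_\nu(x)+L_\nu(x'))/(K|u|)$. The terms with $t<s$ are treated symmetrically. This proves \eqref{eq:env}.

Still for $d=1$ and for any $\beta\in(1,2]$, restricting the integral to $|z-x|\le1/K$ or to $|z-x'|\le1/K$ gives
\begin{equation}\label{eq:triple}
P_K^\beta(x-x')\big(P_\nu^\beta(x)+P_\nu^\beta(x')\big)\le C\int P_\nu^\beta(z)P_K^\beta(z-x)P_K^\beta(z-x')\,dz,\qquad 1\le\nu\le K.
\end{equation}
Since $L_\nu(x)^2=\nu P_\nu(x)$, we obtain \eqref{eq:V} by squaring \eqref{eq:env}, using \eqref{eq:triple} with $\beta=2$ in each coordinate, and integrating.

Let $\delta=|\tau-\tau'|/K$. For $d=1$ the entries of $a_\tau$ and $a_{\tau'}$ are at most $4/K$. Their supports differ in at most $C\delta K^2$ points, and on the common support they differ by at most $C\delta/K$. Hence, for any $d$, $\sum|a_\tau-a_{\tau'}|\le C\delta K^d$. With \eqref{eq:env} and $L_\nu\le L_K$ this gives
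\begin{align*}
|\hat a_\tau-\hat a_{\tau'}|^2&\le(C\delta K^d)^{2-\beta}\big(|\hat a_\tau|+|\hat a_{\tau'}|\big)^\beta\\
&\le C\delta^{2-\beta}\prod_jP_K^\beta(x_j-x_j')\big(P_K^\beta(x_j)+P_K^\beta(x_j')\big),
\end{align*}
and \eqref{eq:inc} follows from \eqref{eq:triple} with $\nu=K$.

For the operator norm, again let $d=1$. If $n\le N/2$, the row and column sums are at most $2(2n+1)/N$. For every $n$ we have $0\le a_{N,n}(t,s)\le(N-t+s)^{-1}+(N-s+t)^{-1}$, so the norm is at most $2\pi$ by Hilbert's inequality.
\end{prf}

In Lemmas~\ref{lem:split}--\ref{lem:max} we assume $\Phi\in L_r$, with $1<r\le2$ without loss of generality. We fix $\beta\in(2/r,2)$ and put $\gamma=\beta r/2\in(1,\beta]$. In these lemmas the exceptional null sets depend only on $M$. \emph{If $\phi$ is bounded, the proofs show that these sets are empty and that all bounds are uniform in $\theta$.}

\begin{lemma}\label{lem:split}
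For almost every $\theta$ there are sets $W_K=-W_K\subseteq\Tbb^d$ such that $\phi_K=\phi\ind_{W_K}$ satisfies
\[
\sup_K\ \sup_x\,P_K^\beta*(\phi-\phi_K)(x)<\infty,\qquad \sum_K\eta_K<\infty,\quad\text{where }\eta_K=P_K^\gamma*(\phi_K+\phi_K^r)(\theta).
\]
\end{lemma}

\begin{prf}
If $\phi$ is bounded take $W_K=\emptyset$. In general, let $\Omega$ be the set of points $x$ such that the average of $\phi$ over every cube centered at $x$, of radius at most $\pi$, is at most $\lambda$. This set is closed and symmetric. By the Hardy--Littlewood inequality, $|\Omega^c|\le C\|\phi\|_{L_1}/\lambda$. It is therefore enough to prove the claim for almost every $\theta\in\Omega$, for each large integer $\lambda$.

Let $\delta(x)$ be the distance from $x$ to $\Omega$, and let $W_K=\{\delta>1/K\}$. A cube of radius $1/K$ that meets $W_K^c$ lies in a cube of radius $3/K$ centered in $\Omega$. Thus $U_K*(\phi-\phi_K)\le3^d\lambda$, and the first claim follows from \eqref{eq:ker}. For $x\in W_K$,
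\[
\int_\Omega P_K^\gamma(\theta-x)\,d\theta\le\int_{|z|\ge\delta(x)}P_K^\gamma(z)\,dz\le C(K\delta(x))^{1-\gamma}.
\]
The sum of the right-hand side over dyadic $K>1/\delta(x)$ is bounded. Hence $\int_\Omega\sum_K\eta_K\,d\theta\le C\int(\phi+\phi^r)<\infty$.
\end{prf}

Next we reduce to Gaussian noise. Put $\xi_s(t)=M(t-s)e(s)$ and $\Bc_\tau=\Bc_{a_\tau}$. For $\Gamma\subseteq\Zbb^d$, let $Q_\tau^\Gamma$ be the conditional expectation of $Q_\tau(\theta)$ given $\{e(s):s\in\Gamma\}$. Then
\begin{equation}\label{eq:OD}
Q_\tau^\Gamma=O_\tau+D_\tau,\qquad O_\tau=\sum_{s,s'\in\Gamma,\ s\ne s'}\Bc_\tau(\xi_s,\xi_{s'}),\qquad D_\tau=\sum_{s\in\Gamma}\big(\Bc_\tau(\xi_s,\xi_s)-\E\Bc_\tau(\xi_s,\xi_s)\big).
\end{equation}
We use Lindeberg's replacement method for multilinear forms, as in \cite{MOO}, together with a smoothed maximum, as in \cite{CCK}.

\begin{lemma}\label{lem:lind}
There is $\kappa>0$ such that the following holds for almost every $\theta$. Let $J\subseteq I(K,K/4)$, $\Gamma\subseteq\Zbb^d$ and $Z=\max_{\tau\in J}\|Q^\Gamma_\tau\|$. Let $\tilde Z$ be the same variable for standard Gaussian noise. For each $\varepsilon>0$ there is $C_\varepsilon$, independent of $K$, $J$ and $\Gamma$, such that
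\begin{align}
\E(Z-3\varepsilon)_+^2&\le16\,\E(\tilde Z-\varepsilon)_+^2+C_\varepsilon K^{-\kappa},\label{eq:l1}\\
\Pbb(\tilde Z>5\varepsilon)&\le\Pbb(Z>\varepsilon)+C_\varepsilon K^{-\kappa}.\label{eq:l2}
\end{align}
\end{lemma}

\begin{prf}
\emph{A common bound for the forms $\Bc_\tau$.} Let $T_K(x)$ be the integral in $x'$ of the right-hand side of \eqref{eq:env}, with $L_\nu$ replaced by $L_K$. Since $\int L_K\le C\log K$,
\[
\|T_K\|_{L_1}\le CK^{-d}\log^{2d}K,\qquad \|T_K\|_{L_\infty}\le C\log^dK .
\]
For a vector or matrix sequence $u$, put $\check u(x)=\sum_{t\in\{1,\dots,K\}^d}u(t)e^{-i\ip tx}$, and define a Hilbert seminorm by $\|u\|_\star^2=\int T_K(x-\theta)\|\check u(x)\|^2dx$. We have $\Bc_\tau(u,v)=\iint\hat a_\tau(x-\theta,x'-\theta)\check u(x)\check v(x')^*dx\,dx'$, and the bound \eqref{eq:env} is symmetric in $x,x'$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:star}
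\max_{\tau\in J}\|\Bc_\tau(u,v)\|\le\|u\|_\star\|v\|_\star .
\end{equation}
Let $b_s=\|M(\cdot-s)\|_\star^2$ and $b=\sum_{s\in\Zbb^d}b_s$, so that $\|\xi_s\|_\star^2\le b_s\|e(s)\|^2$. Then
\[
b=\E\|y\|_\star^2=K^d\,(T_K*F_K*\phi)(\theta),
\]
and the integral of this function of $\theta$ is at most $C\log^{2d}K$. As $\sum_K\log^{-2}K<\infty$, for almost every $\theta$ we have $b\le C\log^{2d+2}K$ for all $K$. If $\phi$ is bounded this holds uniformly in $\theta$.

The transform of $M(\cdot-s)$ is, up to a unimodular factor, a rectangular partial Fourier sum of $H\in L_{2r}$. Such sums are bounded in $L_{2r}$, by M.~Riesz's theorem \cite[Ch.~VII]{Zygmund} applied in each variable. With $r'=r/(r-1)$, H\"older's inequality yields
\[
\sup_sb_s\le C\|T_K\|_{L_{r'}}\le CK^{-d/r'}\log^{2d}K .
\]
Taking $\kappa=d/(4r')$, we conclude that
\begin{equation}\label{eq:infl}
\log^2K\,\Big(\sum_sb_s^2+b^{3/2}\sum_sb_s^{3/2}\Big)\le CK^{-\kappa}.
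\end{equation}

\emph{The diagonal part.} For an array $X=(X_\tau)_{\tau\in J}$ write $|X|_\infty=\max_\tau\|X_\tau\|$. Nemirovski's inequality \cite{DGVW} states that $\E\|\sum X_i\|_\infty^2\le C\log(2k)\sum\E\|X_i\|_\infty^2$ for independent centered vectors in $\Rbb^k$. Since $J$ has at most $K^2$ elements, \eqref{eq:star} and \eqref{eq:infl} give
\begin{equation}\label{eq:diag}
\E|D|_\infty^2\le C\log K\sum_sb_s^2\le CK^{-\kappa}.
\end{equation}
The same bound holds for Gaussian noise.

\emph{The off-diagonal part.} Let $q=2\log_2K$, an even integer not smaller than $4$, and let $|X|_q=(\sum_\tau\|X_\tau\|^q)^{1/q}$. Then $|X|_\infty\le|X|_q\le2|X|_\infty$. By the chain rule and H\"older's inequality, for $j\le3$ the $j$-th derivative of $|\cdot|_q$ at $X\neq0$ in the direction $Y$ is bounded by $Cq^{j-1}|Y|_q^j|X|_q^{1-j}$. Let $\psi$ be a smooth function on $[0,\infty)$ that vanishes near $0$ and has bounded second and third derivatives. The third derivative of $\Psi=\psi(|\cdot|_q)$ in the direction $Y$ is then bounded by $C_\psi q^2|Y|_\infty^3$.

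Suppose that $\Gamma$ is finite, and replace the vectors $e(s)$ by Gaussian vectors one at a time. At the step concerning $s$ we have $O=X+Y$, where
\[
Y_\tau=\Bc_\tau(\xi_s,v)+\Bc_\tau(v,\xi_s),\qquad v=\sum_{s'\in\Gamma\setminus\{s\}}\xi_{s'},
\]
and $(X,v)$ is independent of $e(s)$. The array $Y$ is linear in $e(s)$. By \eqref{eq:noise}, the replacement does not change the expectation of the second-order Taylor polynomial of $\Psi(X+Y)$ at $X$. Expanding the fourth power of the Hilbert seminorm gives $\E\|v\|_\star^4\le Cb^2$, so $\E|Y|_\infty^3\le Cb_s^{3/2}b^{3/2}$ by \eqref{eq:star}. We sum the remainders and use \eqref{eq:infl}. With $\tilde O$ the Gaussian version of $O$, the result is
\begin{equation}\label{eq:swap}
\big|\E\psi(|O|_q)-\E\psi(|\tilde O|_q)\big|\le C_\psi K^{-\kappa}.
\end{equation}
This extends to infinite $\Gamma$, because the sums \eqref{eq:OD} converge in mean square and $|\psi'(u)|\le C_\psi u$.

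Finally, $Z-|D|_\infty\le|O|_q\le2Z+2|D|_\infty$, and likewise for Gaussian noise. Hence \eqref{eq:l1} follows from \eqref{eq:diag} and \eqref{eq:swap} with $(u-3\varepsilon)_+^2\le\psi(u)\le(u-2\varepsilon)_+^2$. For \eqref{eq:l2}, take $\ind_{\{u>4\varepsilon\}}\le\psi(u)\le\ind_{\{u>3\varepsilon\}}$ and apply Chebyshev's inequality to the diagonal parts.
\end{prf}

The next inequality is the main estimate of the paper.

\begin{lemma}\label{lem:max}
Let $Z_{K,\nu}=\max_{\tau\in I(K,\nu)}\|Q_\tau(\theta)\|$. For almost every $\theta$ there are a constant $c>0$ and numbers $\bar\eta_K\ge0$ with $\sum_K\bar\eta_K<\infty$ such that, for all $\varepsilon>0$, all $K$ and all $1\le\nu\le K/4$,
\[
\E(Z_{K,\nu}-\varepsilon)_+^2\le C_\varepsilon\Big(\exp\big(-c\min(\varepsilon,\varepsilon^2)(K/\nu)^d\big)+\bar\eta_K\Big).
\]
\end{lemma}

\begin{prf}
By \eqref{eq:l1} we may assume that the noise is Gaussian. Put $\rho=(\nu/K)^d$ and $h=1-\beta/2>0$. We use the hypercontractive inequality \cite[Ch.~5]{Janson}: for $X$ in the second Gaussian chaos,
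\begin{equation}\label{eq:hyp}
\|X\|_{(q')}\le\frac{q'-1}{q-1}\|X\|_{(q)},\qquad 2\le q\le q'.
\end{equation}

\emph{Chaining.} For $2^l\le K$, let $[\tau]_l\in I(K,\nu)$ be obtained from $\tau=(N,n)$ by rounding $N$ up and $n$ down to multiples of $K2^{-l}$. For larger $l$ put $[\tau]_l=\tau$. The map $[\cdot]_l$ takes at most $4^l$ values, and $[\tau]_{l+1}$ determines $[\tau]_l$. Suppose that the entries of the matrices $X_\tau$ lie in the second chaos and that
\begin{equation}\label{eq:holder}
\|X_\tau\|_{(2)}\le\sigma,\qquad\|X_\tau-X_{\tau'}\|_{(2)}\le\sigma\big(|\tau-\tau'|/K\big)^h .
\end{equation}
Bounding a maximum by the sum of the $(q+j)$-th powers and using \eqref{eq:hyp}, we get for $q\ge2$
\[
\big\|\max_\tau\|X_{[\tau]_{j+1}}-X_{[\tau]_j}\|\big\|_{(q)}\le C(q+j)\sigma2^{-hj}.
\]
Summing over $j\ge l$ gives
\begin{equation}\label{eq:chain}
\big\|\max_\tau\|X_\tau-X_{[\tau]_l}\|\big\|_{(q)}\le Cq\sigma2^{-hl/2}.
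\end{equation}
With $l=0$ and $q=2$ it follows that $\E\max_\tau\|X_\tau\|^2\le C\sigma^2$.

\emph{Splitting the field.} Take $W_K$ from Lemma~\ref{lem:split}. Write $y=y_0+y_1$, where $y_0$ and $y_1$ have transfer functions $H\ind_{W_K^c}$ and $H\ind_{W_K}$. These fields are real, because $W_K$ is symmetric. They are independent, because they are jointly Gaussian with zero cross spectrum. Then $Q_\tau=X_\tau+X'_\tau$ with
\begin{align*}
X_\tau&=\Bc_\tau(y_0,y_0)-\E\Bc_\tau(y_0,y_0),\\
X'_\tau&=\Bc_\tau(y_0,y_1)+\Bc_\tau(y_1,y_0)+\Bc_\tau(y_1,y_1)-\E\Bc_\tau(y_1,y_1).
\end{align*}

\emph{The term $X'$.} Let $u=P_K^\beta*\phi_K$. By \eqref{eq:ker}, \eqref{eq:var} and Lemmas~\ref{lem:ker} and \ref{lem:split}, $X'$ satisfies \eqref{eq:holder} with
\[
\sigma^2=C\,P_K^\beta*(u+u^2)(\theta).
\]
By \eqref{eq:ker}, $P_K^\beta*u(\theta)\le C\eta_K$. The function $v(z)=(K^{-d}P_K^\beta(\theta-z))^{1/2}u(z)$ varies by at most a constant factor on each cube of side $2\pi/K$. Partition $\Tbb^d$ into $K^d$ such cubes. Since the $\ell_2$ norm is at most the $\ell_r$ norm,
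\[
P_K^\beta*u^2(\theta)=K^d\!\int v^2\le C\Big(K^d\!\int v^r\Big)^{2/r}=C\big(P_K^\gamma*u^r(\theta)\big)^{2/r}\le C\eta_K^{2/r}.
\]
The last step uses Jensen's inequality $u^r\le CP_K^\beta*\phi_K^r$ and \eqref{eq:ker}. As $\eta_K$ is bounded and $r\le2$, we obtain $\E\max_\tau\|X'_\tau\|^2\le C\eta_K$.

\emph{The term $X$.} By \eqref{eq:var} and Lemmas~\ref{lem:ker} and \ref{lem:split}, $X$ satisfies \eqref{eq:holder} with $\sigma=C$, and $\E\|X_\tau\|^2\le C\rho$. Let $\Pi$ be a vector trigonometric polynomial of degree at most $K$ in each variable. It is reproduced by convolution with a product of de la Vall\'ee Poussin kernels, whose modulus is at most $CP_K$. Hence $\|\Pi\|^2\le CP_K*\|\Pi\|^2$, and
\[
\int\Pi^*\Phi\,\Pi\,\ind_{W_K^c}\le C\int\|\Pi\|^2\,P_K*(\phi-\phi_K)\le C\int\|\Pi\|^2 .
\]
So the covariance matrix of $y_0$ on $\{1,\dots,K\}^d$ has bounded operator norm, while $a_\tau$ has operator norm at most $C\rho$. The real and imaginary parts of each entry of $X_\tau$ therefore have the form $\sum_i\mu_i(g_i^2-1)$, with independent standard normal $g_i$, $\sum\mu_i^2\le C\rho$ and $\max|\mu_i|\le C\rho$. Bernstein's inequality gives
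\[
\Pbb(\|X_\tau\|>x)\le C\exp\big(-c\min(x,x^2)/\rho\big).
\]
Let $l$ be the least integer with $2^{-hl/2}\le\rho$. By \eqref{eq:chain}, which holds for all $q\ge2$, we have $\Pbb(\max_\tau\|X_\tau-X_{[\tau]_l}\|>x)\le Ce^{-cx/\rho}$. A union bound over the at most $4^l\le4\rho^{-4/h}$ values of $[\tau]_l$ yields
\[
\Pbb\big(\max_\tau\|X_\tau\|>x\big)\le C\rho^{-4/h}\exp\big(-c\min(x,x^2)/\rho\big).
\]
Integrate this against $2x\,dx$ over $x>\varepsilon$. One third of the exponent makes the integral converge and another third absorbs $\rho^{-4/h}$. Thus
\[
\E\big(\max_\tau\|X_\tau\|-\varepsilon\big)_+^2\le C_\varepsilon\exp\big(-c\min(\varepsilon,\varepsilon^2)/(3\rho)\big).
\]
The lemma follows with $\bar\eta_K=\eta_K+K^{-\kappa}$.
\end{prf}

The last lemma is a lower bound, and it needs only finite energy. Let $\Gamma_N=(N/2,N]^d\cap\Zbb^d$.

\begin{lemma}\label{lem:low}
For almost every $\theta$ with $\Phi(\theta)\ne0$ there are $c>0$ and $n_0$ such that
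\[
\E\big|\Tr Q_{N,n}^{\Gamma_N}\big|^2\ge c\,(n/N)^d,\qquad n_0\le n<N .
\]
The exceptional set depends only on $M$, and it is empty if $H$ is continuous.
\end{lemma}

\begin{prf}
By the theorem of Marcinkiewicz and Zygmund \cite[Ch.~XVII]{Zygmund}, $F_\ell*\psi\to\psi$ almost everywhere for every $\psi\in L_1(\Tbb^d)$. Apply it to $\|H-H_0\|^2$, with $H_0$ in a countable dense set of constant matrices. It follows that, for almost every $\theta$,
\begin{equation}\label{eq:leb}
\lim_{\ell\to\infty}\int F_\ell(x-\theta)\|H(x)-H(\theta)\|^2dx=0 .
\end{equation}
If $H$ is continuous this holds everywhere. Fix such a $\theta$ and a unit vector $v_0\in\Cbb^p$ with $h_0=H(\theta)v_0\ne0$. Put $\rho=(n/N)^d$. Below, $o(\cdot)$ refers to $n\to\infty$, uniformly in $N>n$.

Let $a^\theta(t,t')=a_{N,n}(t,t')\cos\ip{t-t'}\theta$. By Lemma~\ref{lem:ker} this symmetric matrix has operator norm at most $C\rho$. We have $\Tr\hat\Phi_{N,n}(\theta)=\sum e(s)\tp A_{ss'}e(s')$, where
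\[
A_{ss'}=\sum_{t,t'}a^\theta(t,t')M(t-s)\tp M(t'-s').
\]
The diagonal and off-diagonal parts in \eqref{eq:OD} are uncorrelated. Hence the second moment in the statement is at least $2\sum\|A_{ss'}\|^2$, the sum being over distinct $s,s'\in\Gamma_N$.

We claim that $\sup_s\|A_{ss}\|=o(\rho)$. Write $M$ as a finitely supported sequence plus one of $\ell_2$ norm at most $\varepsilon<1$. The terms involving the latter contribute at most $C\varepsilon\rho$. The remaining term is at most $C_\varepsilon N^{-d}=C_\varepsilon\rho\,n^{-d}$ for large $n$. This proves the claim.

Let $\Lambda\subseteq\Gamma_N$ be a lattice cube with $\ell=\lfloor n/2\rfloor$ points on each side, and let $\chi(t)=\ell^{-d/2}e^{i\ip t\theta}\ind_\Lambda(t)$. By Parseval's identity and \eqref{eq:leb}, the $\ell_2$ norm of $M*(\chi v_0)-\chi h_0$ is $o(1)$, uniformly in the position of $\Lambda$. Consequently
\[
\sum_{s\neq s'}\overline{\chi(s)}\chi(s')\,v_0^*A_{ss'}v_0=\|h_0\|^2\,\ell^{-d}\sum_{t,t'\in\Lambda}a_{N,n}(t,t')\cos^2\ip{t-t'}\theta+o(\rho).
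\]
On $\Lambda\times\Lambda$ we have $a_{N,n}\ge N^{-d}$. Also $\sum_{t,t'\in\Lambda}\cos(2\ip{t-t'}\theta)=|\sum_{t\in\Lambda}e^{2i\ip t\theta}|^2\ge0$. So the right-hand side is at least $\frac12\|h_0\|^2(\ell/N)^d+o(\rho)\ge c\rho$. By the Cauchy--Schwarz inequality, the sum of $\|A_{ss'}\|^2$ over distinct $s,s'\in\Lambda$ is at least $c\rho^2$. The set $\Gamma_N$ contains at least $c/\rho$ disjoint cubes of this size, and the lemma follows.
\end{prf}

\subsection{Mean-square consistency}

We use the Carleson--Hunt theorem for cubic sums \cite{Carleson,Hunt,Fefferman,Sjolin}: in any dimension, if $\psi\in L_r$ with $1<r<\infty$, then $\|\sup_n|S_n\psi|\|_{L_r}\le C\|\psi\|_{L_r}$ and $S_n\psi\to\psi$ almost everywhere.

\begin{prf}[Proof of Theorem~\ref{th:ms}]
We start with the bias. For the unbiased covariances $\E\hat\Phi_{N,n}=S_n\Phi$. For the biased ones put $\omega=(n+1)/N$. The identity $1-|k|/N=(1-\omega)+\omega(1-|k|/(n+1))$ gives
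\begin{equation}\label{eq:bias}
\E\hat\Phi_{N,n}=F_N*S_n\Phi=\prod_{j=1}^d\big((1-\omega)S_n^{(j)}+\omega F_{n+1}^{(j)}\big)\Phi ,
\end{equation}
where $S_n^{(j)}$ and $F_{n+1}^{(j)}$ are the partial sum and the Fej\'er mean in the $j$-th variable. Expand the product. Each of the $2^d$ operators that appear is a cubic partial sum in some of the variables, followed by Fej\'er means in the others. Fej\'er means are dominated by the Hardy--Littlewood maximal function in the corresponding variable. So for each of these operators the supremum over $n$ of its value on $\Phi$ is in $L_r$, and is finite almost everywhere. It follows that, for almost every $\theta$ and both estimates,
\begin{equation}\label{eq:bias2}
\|\E\hat\Phi_{N,n}(\theta)-\Phi(\theta)\|\le\|S_n\Phi(\theta)-\Phi(\theta)\|+C\,\frac{n+1}N,\qquad S_n\Phi(\theta)\to\Phi(\theta).
\end{equation}
Let $\Theta$ be the complement of the exceptional sets of \eqref{eq:bias2} and of Lemmas~\ref{lem:split}--\ref{lem:low}.

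(a) By \eqref{eq:bias2} the bias tends to zero uniformly in $f_0(N)\le n\le f(N)$. Choose $K$ with $K/2<N\le K$. For large $N$ we have $1\le f(N)\le K/4$, and
\[
\E\max_{n\le f(N)}\|Q_{N,n}(\theta)\|^2\le2\varepsilon^2+2\,\E(Z_{K,f(N)}-\varepsilon)_+^2 .
\]
The last term tends to zero by Lemma~\ref{lem:max}, and $\varepsilon$ is arbitrary.

(b) Conditional expectation does not increase second moments. Hence, for large $N$, Lemma~\ref{lem:low} gives $\E\|\Delta_{N,f(N)}(\theta)\|^2\ge\E\|Q_{N,f(N)}(\theta)\|^2\ge c(f(N)/N)^d$.

(c) If $S_n\Phi\to\Phi$ uniformly, then $\Phi$ is continuous. Lemma~\ref{lem:max} then holds uniformly in $\theta$. The bias is bounded by $\|S_n\Phi-\Phi\|_{L_\infty}+\|F_N*\Phi-\Phi\|_{L_\infty}$, which tends to zero. This bound replaces \eqref{eq:bias2} at every $\theta$, here and in the next subsection. For a BIBO stable filter the Fourier series of $H$ and $\Phi$ converge absolutely, so Lemma~\ref{lem:low} has no exceptional set either.
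\end{prf}

\begin{remark}
Remark~4 of \cite{FFZ} asserts that finite energy is enough for $\int\E\|\Delta_{N,f(N)}\|^2d\theta\to0$. This needs a correction, because finite energy only gives $\Phi\in L_1$. If $\Phi\notin L_2$, as for $\Phi(\theta)=|\theta|^{-1/2}$ on $\Tbb$, the integral is infinite for every $N$. If $\Phi\in L_2$, integrating \eqref{eq:var} and \eqref{eq:V} in $\theta$ bounds the integrated variance by $C(f(N)/N)^d\|\phi\|_{L_2}^2$, and the integrated squared bias vanishes by Parseval's identity. So, when $f(N)/N\to0$, consistency in this sense holds exactly for $\Phi\in L_2$.
\end{remark}

\begin{remark}
For complex fields driven by i.i.d.\ circular noise with four moments, the consistency statements follow by stacking the real and imaginary parts into a real field of dimension $2m$.
\end{remark}

\subsection{Almost sure consistency}

The condition in the next theorem has the form of Prokhorov's criterion for the strong law of large numbers \cite{Prokhorov}. Terms with $f(N)=0$ are read as zero.

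\begin{theorem}\label{th:as}
Let $y$ and $\Theta$ be as in Theorem~\ref{th:ms}. Let $f$ be a nondecreasing truncation function with $f(N)/N\to0$. If
\begin{equation}\label{eq:series}
\sum_N\frac1N\exp\Big(-\varepsilon\Big(\frac N{f(N)}\Big)^d\Big)<\infty\qquad\text{for every }\varepsilon>0,
\end{equation}
then for every $\theta\in\Theta$ and every truncation function $f_0\le f$,
\[
\max_{f_0(N)\le n\le f(N)}\|\Delta_{N,n}(\theta)\|\to0\qquad\text{almost surely}.
\]
Conversely, if $\Delta_{N,f(N)}(\theta)\to0$ almost surely for one $\theta\in\Theta$ with $\Phi(\theta)\ne0$, then \eqref{eq:series} holds.
\end{theorem}

Condition \eqref{eq:series} holds if $(f(N)/N)^d\log\log N\to0$. It fails if this quantity stays bounded away from zero.

\begin{prf}
Let $\rho_K=(f(K)/K)^d$. For $K/2<N\le K$ we have $K/(2f(K))\le N/f(N)\le K/f(K/2)$. So \eqref{eq:series} is equivalent to $\sum_Ke^{-\varepsilon/\rho_K}<\infty$ for every $\varepsilon>0$. In that case Lemma~\ref{lem:max} shows that $\E(Z_{K,f(K)}-\varepsilon)_+^2$ is summable over large $K$, for every $\varepsilon$. Hence $Z_{K,f(K)}\to0$ almost surely. Since $f$ is nondecreasing and the bias vanishes, the first claim follows.

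For the converse, put $Q_K=Q_{K,f(K)}(\theta)$. The bias vanishes, so $Q_K\to0$ almost surely. Assume that $\zeta_K=e^{-\varepsilon_0/\rho_K}$ is not summable for some $\varepsilon_0>0$, and note that $\zeta_K\to0$. The matrices $\bar Q_K=Q_{K,f(K)}^{\Gamma_K}$ are independent, because the cubes $\Gamma_K$ are disjoint. We reach a contradiction in three steps.

\emph{A lower bound for the tail of $\bar Q_K$.} For Gaussian noise, $X=\Tr\bar Q_K$ has the form $\sum\mu_i(g_i^2-1)$, and $\sum\mu_i^2\ge c\rho_K$ by Lemma~\ref{lem:low}. The difference of two independent copies of $X$ has the law of $2\sum\mu_ig_ig_i'$, with independent standard normal $g_i,g_i'$. Conditioning on the $g_i'$, we get for $q\ge2$
\[
\|X\|_{(q)}\ge c\sqrt q\,\Big\|\Big(\sum\mu_i^2g_i'^2\Big)^{1/2}\Big\|_{(q)}\ge c\sqrt{q\rho_K}.
\]
By \eqref{eq:hyp}, $\|X\|_{(2q)}\le3\|X\|_{(q)}$. The Paley--Zygmund inequality for $|X|^q$ then gives $\Pbb(|X|\ge\frac12\|X\|_{(q)})\ge\frac129^{-q}$. Choose $q=\varepsilon_0/(\rho_K\log9)$, so that $9^{-q}=\zeta_K$ and $q\rho_K$ is constant. By \eqref{eq:l2} there is $\varepsilon>0$ such that, for the original noise and large $K$,
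\[
\Pbb(\|\bar Q_K\|>\varepsilon)\ge\zeta_K/2-CK^{-\kappa}.
\]
Take a sequence of finite sets $\mathcal K$ of dyadic integers with $\min\mathcal K\to\infty$ and $1\le\sum_{K\in\mathcal K}\zeta_K\le2$. By independence, along this sequence
\begin{equation}\label{eq:big}
\liminf\ \E\max_{K\in\mathcal K}\|\bar Q_K\|\ge\varepsilon(1-e^{-1/2})>0 .
\end{equation}

\emph{Convergence in mean.} Let $\mathbf Q=(Q_K)_{K\in\mathcal K}$, and let $|\cdot|_\infty$ be the maximum of the norms of the components. Take $R\ge1$ with $cR\ge\varepsilon_0$, where $c$ is the constant of Lemma~\ref{lem:max}. Then
\[
\E|\mathbf Q|_\infty^2\le2R^2+2C_R\sum_{K\in\mathcal K}(\zeta_K+\bar\eta_K)\le C .
\]
Since $|\mathbf Q|_\infty\to0$ almost surely, it follows that $\E|\mathbf Q|_\infty\to0$.

\emph{Comparison.} For $L\in\mathcal K$, let $Y_L$ be the conditional expectation of $\mathbf Q$ given the noise in $\Gamma_L$, and let $Y=\sum_LY_L$. Retain each cube $\Gamma_L$ independently with probability $u$, condition $\mathbf Q$ on the noise in the retained cubes, and average over the selection. By \eqref{eq:OD} the result is $uY+u^2Y'$, where $Y'$ collects the terms with $s$ and $s'$ in two different cubes. Jensen's inequality gives $\E|uY+u^2Y'|_\infty\le\E|\mathbf Q|_\infty$. Since $Y=4(\frac12Y+\frac14Y')-(Y+Y')$, we get $\E|Y|_\infty\le5\,\E|\mathbf Q|_\infty$. The $Y_L$ are independent and centered, and $\bar Q_L$ is a component of $Y_L$. With independent random signs $\epsilon_L$, Jensen's inequality and symmetrization give
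\[
\E\max_L\|\bar Q_L\|\le\E\max_L|Y_L|_\infty\le\E\Big|\sum_L\epsilon_LY_L\Big|_\infty\le2\,\E|Y|_\infty\le10\,\E|\mathbf Q|_\infty\to0 .
\]
This contradicts \eqref{eq:big}.
\end{prf}

\subsection{Filters of finite energy}

We now drop the assumption $\Phi\in L_r$.

\begin{theorem}\label{th:end}
Let $y$ be a field \eqref{eq:model} with $\Phi\in L\log^{d-1}L$. There is a set $\Theta$ of full measure, depending only on $M$, such that for every truncation function $f$ and every $\theta\in\Theta$,
\[
f(N)/N\to0\quad\Longrightarrow\quad\E\|Q_{N,f(N)}(\theta)\|^2\to0 .
\]
Suppose also that $\Phi(\theta)\ne0$, and that the covariances are unbiased or $d=1$. Then $\E\|\Delta_{N,f(N)}(\theta)\|^2\to0$ if and only if $f(N)/N\to0$ and $S_{f(N)}\Phi(\theta)\to\Phi(\theta)$.
\end{theorem}

\begin{prf}
For $\psi\ge0$ define
\[
\mathcal G\psi=\sup_K\big(P_K*(U_K*\psi)^2\big)^{1/2}.
\]
By \eqref{eq:ker} and Jensen's inequality, $P_K*(P_K*\psi)^2\le CP_K*P_K*(U_K*\psi)^2\le C(\mathcal G\psi)^2$. Let $\psi_T=(\phi-T)_+$, so that $\phi\le T+\psi_T$. If $f(N)/N\to0$, then \eqref{eq:ker}, \eqref{eq:var} and \eqref{eq:V} with $\nu=f(N)$ give, for large $N$,
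\[
\E\|Q_{N,f(N)}(\theta)\|^2\le CT^2(f(N)/N)^d+C\big(\mathcal G\psi_T(\theta)\big)^2,
\]
with $C$ independent of $T$. For the first claim it is enough to show that $\mathcal G\psi_T\downarrow0$ almost everywhere as $T\to\infty$.

Let $d=1$. Then $\mathcal G$ is a version of Gabisonia's operator from the theory of strong summability \cite{Gabisonia}, whose weak type $(1,1)$ is due to Rodin \cite{Rodin}; see \cite{GK} for its use in two variables. We include a proof, in which the constants are absolute. Define $\Omega$ and $\delta$ as in Lemma~\ref{lem:split}, for the function $\psi$ and a level $\lambda$. Then $U_K*\psi(z)\le\lambda(1+K\delta(z))$. Let $\theta\in\Omega$. The points $z$ with $\delta(z)\le2/K$ contribute at most $C\lambda^2$ to $P_K*(U_K*\psi)^2(\theta)$. At the other points,
\[
P_K(\theta-z)\big(U_K*\psi(z)\big)^2\le2\lambda\frac{\delta(z)}{|\theta-z|^2}\,U_K*\psi(z),
\]
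and $|x-z|\le1/K$ implies $\delta(z)\le2\delta(x)$ and $|\theta-x|\le2|\theta-z|$. Therefore
\[
\big(\mathcal G\psi(\theta)\big)^2\le C\lambda^2+C\lambda\int_{\Omega^c}\frac{\delta(x)\psi(x)}{|\theta-x|^2}\,dx,\qquad\theta\in\Omega .
\]
Since $\int_\Omega|\theta-x|^{-2}d\theta\le C/\delta(x)$, the last integral exceeds $\lambda$ on a subset of $\Omega$ of measure at most $C\|\psi\|_{L_1}/\lambda$. The same bound holds for $|\Omega^c|$. Hence $|\{\mathcal G\psi>C\lambda\}|\le C\|\psi\|_{L_1}/\lambda$, and this is trivially true when $\Omega$ is empty.

For general $d$, Minkowski's integral inequality gives $\mathcal G\psi\le\mathcal G_1\cdots\mathcal G_d\psi$, where $\mathcal G_j$ is the one-dimensional operator in the $j$-th variable. Each $\mathcal G_j$ is monotone, sublinear, of weak type $(1,1)$ and bounded on $L_\infty$. Thus
\[
|\{\mathcal G_j\psi>\lambda\}|\le\frac C\lambda\int_{\{\psi>c\lambda\}}\psi .
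\]
Integrating against $\log^{k-1}(e+\lambda)\,d\lambda$ over $\lambda\ge1$ shows that $\mathcal G_j$ maps $L\log^kL$ into $L\log^{k-1}L$ for $k\ge1$. By the weak type inequality, $\mathcal G_j$ maps a family of integrable functions decreasing to $0$ almost everywhere to a family decreasing to $0$ almost everywhere. Starting from $\psi_T\in L\log^{d-1}L$, each of the $d$ operators is applied to integrable functions. Hence $\mathcal G\psi_T\downarrow0$ almost everywhere.

For the last claim, the necessity of $f(N)/N\to0$ follows from Lemma~\ref{lem:low}. Given this condition, consistency is equivalent to $\E\hat\Phi_{N,f(N)}(\theta)\to\Phi(\theta)$. For unbiased covariances this mean is $S_{f(N)}\Phi(\theta)$. For biased covariances and $d=1$, use \eqref{eq:bias}: there $\omega\to0$, and the sequence $F_{n+1}*\Phi(\theta)$ is bounded for almost every $\theta$.
\end{prf}

The last theorem shows that the integrability assumptions cannot be dropped. Part (a) is a direct consequence of Gosselin's theorem. Part (b) uses random translations in the way of Stein \cite{Stein61}.

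\begin{theorem}\label{th:sharp}
Let $f$ be a truncation function with $f(N)/N\to0$, and fix one of the two covariance estimates.
\begin{itemize}
\item[(a)] There is a scalar Gaussian field \eqref{eq:model} such that $\limsup_N\E|\Delta_{N,f(N)}(\theta)|^2=\infty$ on a set of positive measure.
\item[(b)] Let $d\ge2$ and $\liminf_N\log f(N)/\log N>0$. Let $\Upsilon:[0,\infty)\to[0,\infty)$ be continuous, with $\Upsilon(u)/u$ nondecreasing and $\Upsilon(u)=o(u\log^{d-1}u)$ as $u\to\infty$. There is a scalar Gaussian field \eqref{eq:model} with $\int\Upsilon(\Phi)<\infty$ such that $\limsup_N\E|Q_{N,f(N)}(\theta)|^2=\infty$ for almost every $\theta$.
\end{itemize}
\end{theorem}

\begin{prf}
Every even integrable $\Phi\ge0$ is the spectral density of a field \eqref{eq:model}, with $H=\sqrt\Phi$. So it suffices to construct $\Phi$.

(a) Gosselin \cite{Gosselin} proved that for every increasing sequence of integers $n_k$ there is $\psi\in L_1(\Tbb)$ with $\sup_k|S_{n_k}\psi|=\infty$ almost everywhere. Apply this to an increasing sequence of values of $f$. By the localization principle, the even function equal to $\psi$ on $(0,\pi)$ has the same property on $(0,\pi)$. It is a linear combination of four even, nonnegative, integrable functions. One of them, say $\psi_0$, has unbounded sums $S_{n_k}\psi_0$ on a set of positive measure. For $\Phi(\theta)=\psi_0(\theta_1)$ the bias is unbounded on a set of positive measure. In the biased case this follows from \eqref{eq:bias} and the almost everywhere boundedness of the Fej\'er means.

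(b) For a scalar Gaussian field, with $a=a_{N,n}$,
\begin{equation}\label{eq:gvar}
\E|Q_{N,n}(\theta)|^2=\frac12\iint\big|\hat a(x-\theta,x'-\theta)+\hat a(x+\theta,x'+\theta)\big|^2\,\Phi(x)\Phi(x')\,dx\,dx' .
\end{equation}
Let $n=f(N)$ with $N$ large. The gradient of $\hat a$ is bounded by $CN^{d+1}$. As in \eqref{eq:bias},
\[
\hat a(x,x)=\prod_{j=1}^d\Big((1-\omega)\frac{\sin((n+\frac12)x_j)}{\sin(x_j/2)}+\omega F_{n+1}(x_j)\Big),
\]
where $\omega=0$ or $\omega=(n+1)/N$. Hence $|\hat a(x,x)|\le C\prod|x_j|^{-1}$. Since $F_{n+1}\ge0$, we also have $\hat a(x,x)\ge cn^{3d/4}$ on the set
\[
E_n=\Big\{x:\ 0<x_j\le n^{-1/2}\text{ and }\sin((n+\tfrac12)x_j)\ge\tfrac12\text{ for all }j,\ \ \prod_jx_j\le n^{-3d/4}\Big\}.
\]
To estimate its measure, let $x_1,\dots,x_{d-1}$ range over $[n^{-3/4},n^{-3/4+1/(8d)}]$. The resulting upper limit $n^{-3d/4}/(x_1\cdots x_{d-1})$ for $x_d$ lies in $[n^{-7/8},n^{-3/4}]$. The condition on the sine holds on a fixed proportion of every interval of length at least $C/n$. Integrating, we find $|E_n|\ge cn^{-3d/4}\log^{d-1}n$.

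For $k=1,2,\dots$ take an integer $N=N_k$, to be fixed below, and put $n=f(N)$, $J=\lceil1/|E_n|\rceil$ and $\mu=k/\log^{d-1}N$. Draw $J$ independent uniform points of $\Tbb^d$, independently for different $k$. For each drawn point $x^0$, spread a mass $\mu/J$ uniformly on each of the two cubes of radius $N^{-d-1}$ centered at $\pm x^0$. Let $\Phi_k$ be the sum of these densities. Then $\int\Phi_k=2\mu$, and $\Phi_k\le u_N:=N^{2d(d+1)}$ if $N$ is large. Therefore
\[
\int\big(\Phi_k+\Upsilon(\Phi_k)\big)\le2\mu\big(1+\Upsilon(u_N)/u_N\big).
\]
For fixed $k$ the right-hand side tends to zero as $N\to\infty$. Choose $N_k$ increasing and so large that it is at most $2^{-k}$. Then $\Phi=\sup_k\Phi_k$ is even and integrable, and $\int\Upsilon(\Phi)\le\sum_k\int\Upsilon(\Phi_k)<\infty$.

Fix $\theta$ with no coordinate in $\pi\Zbb$. At stage $k$, some drawn point $x^0$ lies in $\theta+E_n$ with probability at least $1-e^{-1}$. By the Borel--Cantelli lemma and Fubini's theorem, the points can be chosen so that, for almost every $\theta$, this happens for infinitely many $k$. For such $k$, if large, $x^0+\theta$ is close to $2\theta$, so $|\hat a(x^0+\theta,x^0+\theta)|\le C$. By the gradient bound, the modulus in \eqref{eq:gvar} is at least $cn^{3d/4}-C$ when $x$ and $x'$ lie in the cube centered at $x^0$. Hence
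\[
\|Q_{N,n}(\theta)\|_{(2)}\ge c\,\frac\mu J\,n^{3d/4}\ge c\,k\Big(\frac{\log n}{\log N}\Big)^{d-1}\ge ck ,
\]
which proves (b).
\end{prf}

\section{Conclusions}\label{sec:conc}

Outside a null set of frequencies, the consistency of the $f$-truncated periodogram does not depend on the stability of the generating filter. For spectra in $L_r$ with $r>1$, the condition for mean-square consistency is $f(N)/N\to0$ and the condition for almost sure consistency is \eqref{eq:series}. Both are the same as for white noise, and both allow the truncation point to be selected from the data. Closer to $L_1$, the variance still vanishes throughout $L\log^{d-1}L$, so that with unbiased covariances the only remaining obstacle is the convergence of the Fourier series of the spectrum. The results give no rates of convergence, which would require smoothness assumptions, and the proofs use the linear structure of the field.

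\end{document}
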